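# Sharp limits to the failure of double robustness in propensity weighted, adjusted Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Cox model that is both propensity weighted and covariate adjusted is known not to be doubly robust in general. We ask how badly it can fail. Our results concern the large-sample limit of the fit, with correct weights and an arbitrarily misspecified linear predictor in bounded covariates. First, for smooth hazards, completely independent censoring on a finite interval, and one covariate with at least four values, we find every functional of the two marginal survival curves for which standardization is doubly robust. They are the functions of the sum of the two hazards at time zero, so no causal contrast qualifies. Second, if the marginal curves are equal and there is no censoring, the adjusted hazard ratio lies between $e^{-2}$ and $e^2$, whatever the covariates, and both constants are sharp. If censoring is unaffected by the exposure and the weighted arms have the same distribution of observed outcomes, we find the exact worst case for every event probability $d$. It grows like $4/(d\log^2 d)$ as $d\to0$, and censoring at one fixed time attains this order. Third, away from the null, we bound the bias of the standardized survival difference. An integrated bound holds without censoring and is sharp. A pointwise bound holds when censoring satisfies positivity and the fitted risk score has a bounded density, and is sharp to leading order.

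## 1 Introduction

Observational studies often report a Cox model that is adjusted for confounders and also fit with inverse probability of treatment weights (IPTW). The hope is that one correct model out of the two will be enough. For generalized linear models with canonical link, followed by standardization, this hope is justified (Robins et al., 2007; Gabriel et al., 2024a). Gabriel et al. (2024b) showed by simulation that it is not justified for proportional hazards models. They also proved an exception: under suitable censoring, the IPTW Cox estimator is doubly robust (DR) at the null.

Their paper defines two nulls. The *conditional* null is that the exposure has no effect at any covariate value, and this is the one their proof covers. The *marginal* null is that the causal survival difference is zero. Under the marginal null, benefit and harm may cancel across covariate values. How large a hazard ratio can adjustment then produce from two identical survival curves?

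One might expect no limit, since the covariates and the true hazards are unrestricted. For exponential regression there is indeed none. For the Cox model without censoring, we show that the answer is $e^2\approx7.39$. We also find the exact answer when censoring is unaffected by the exposure and the null is imposed on the observed outcomes. It diverges as events become rare, although rare events are usually thought to make conditional and marginal hazard ratios agree.

Gabriel et al. (2024b) leave open whether the procedure is DR for some other causal parameter. We show that it is not DR for any contrast of the marginal curves, even with smooth hazards and completely independent censoring.

Section 2 gives notation and reviews earlier work. Section 3 states the results, and Section 4 illustrates them numerically. Sections 5 and 6 contain a summary and discussion. All proofs are in the supporting information that follows.

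## 2 Notation and preliminaries

Let $X$ be a binary exposure, $Z$ the baseline covariates, $T$ the event time and $C\in(0,\infty]$ the censoring time. The potential event times $T(x)$ are positive and finite, with continuous survival functions $S_x$, and $T=T(X)$. The causal survival difference is $\zeta(t)=S_1(t)-S_0(t)$.

### 2.1 Terms and concepts

**Confounding and censoring.** Throughout we assume $T(x)\perp X\mid Z$, $T\perp C\mid X,Z$, and $0<\pi(Z)<1$, where $\pi(Z)=P(X=1\mid Z)$. Censoring is *unaffected by the exposure* if $C\perp X\mid Z$. It is *completely independent* if $C\perp(T,X,Z)$.

**Weighting.** The half of double robustness in question is the half where the propensity score model is correct. We therefore use the true weights
$$W=\frac{X}{\pi(Z)}+\frac{1-X}{1-\pi(Z)}.$$
Given $Z$, let $(T_x,C_x)$ have the law of $(T,C)$ given $X=x$ and $Z$. Put $\widetilde T_x=\min(T_x,C_x)$ and $\Delta_x=I(T_x\le C_x)$. Then $T_x$ has survival function $S_x$. A weighted expectation over the observed data equals the sum over $x=0,1$ of the corresponding expectations over $(x,Z,\widetilde T_x,\Delta_x)$.

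**The limiting fit.** The working hazard in arm $x$ is $\lambda(t)e^{\eta_x}$, where $\eta_x=\beta x+\gamma^\top\phi(Z)$. Here $\phi$ is a known bounded vector function of any dimension. Let
$$F(t)=\sum_xP(\widetilde T_x\le t,\Delta_x=1),\qquad s(t)=\sum_xE\{e^{\eta_x}I(\widetilde T_x\ge t)\},$$
and suppose $F(\infty)>0$. The population weighted log partial likelihood is the smooth concave function
$$\ell(\beta,\gamma)=\sum_xE(\Delta_x\eta_x)-\int\log s(t)\,dF(t).\tag{1}$$
The *limiting fit* is a maximizer $(\beta^*,\gamma^*)$ of (1), together with the Breslow limit $\Lambda^*(t)=\int_0^t dF/s^*$. A star denotes evaluation at the maximizer.

Under standard conditions, misspecified Cox estimators converge to such a limit (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Our statements are about the limit itself. The upper bounds hold whenever it exists, and we prove that it exists in the constructions used for sharpness.

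**Regression standardization.** The standardized curves and their difference are
$$S_x^*(t)=E\exp\{-e^{\eta_x^*}\Lambda^*(t)\},\qquad \zeta^*(t)=S_1^*(t)-S_0^*(t).$$

### 2.2 Earlier work on misspecified proportional hazards models

Gail et al. (1984) and Struthers and Kalbfleisch (1986) study the bias from omitting covariates from a true Cox model. Kong and Slud (1997) and DiRienzo and Lagakos (2001) give censoring conditions under which a misspecified model yields a valid test of the conditional null in a randomized trial. Gabriel et al. (2024b) extend this robustness to IPTW.

The two nulls are distinguished by Ye et al. (2024), who construct an adjusted test of the marginal one, and by Bannick et al. (2026). Xu et al. (2026) study the robustness of weighted estimators without Cox adjustment and develop augmented versions. We know of no earlier bound on the adjusted coefficient under the marginal null that is uniform over covariates, and of no classification of the DR estimands.

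We borrow three ideas. The identity (4) below, for Cox and Snell (1968) residuals, is the semiparametric form of the familiar score equation for the Weibull shape. Our extremal example starts from a cyclic shift, a version of the paradox of Hand (1992). We pass to limits with the concavity argument of Andersen and Gill (1982).

## 3 IPTW and adjusted proportional hazards models

### 3.1 The doubly robust estimands

We begin in a setting that favors the method. Fix the law of a bounded scalar $Z$ with at least four support points, and let $\phi(Z)=Z$. Fix completely independent censoring with $C\le\tau<\infty$ and $P(C=\tau)>0$.

Let $\mathcal P$ be the class of conditional survival functions $S(t\mid x,z)$ on $[0,\tau]$ such that $S(0\mid x,z)=1$, $S>0$ and $\partial_tS<0$, and such that $S$ and all its $t$-derivatives are continuous in $(t,z)$. Let $\mathcal S$ be the set of resulting marginal pairs $(S_0,S_1)$ on $[0,\tau]$.

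An estimand is any function $\theta$ on $\mathcal S$, with no continuity required. Standardization is DR for $\theta$ if $\theta(S_0^*,S_1^*)=\theta(S_0,S_1)$ for every member of $\mathcal P$.

**Theorem 1.** *In this setting the limiting fit exists and is unique. Standardization is DR for $\theta$ if and only if $\theta$ depends on $(S_0,S_1)$ only through $S_0'(0)+S_1'(0)$. In particular, a DR estimand that vanishes whenever $S_0=S_1$ vanishes identically.*

This excludes survival differences and ratios, restricted mean contrasts, and even their signs. Summarizing the fitted model in another way does not help. A function of the fit that equals $\theta$ whenever the outcome model is correct must be $\theta(S_0^*,S_1^*)$.

### 3.2 IPTW Cox models under the marginal null

Consider the condition
$$C\perp X\mid Z,\qquad(\widetilde T_0,\Delta_0)\text{ and }(\widetilde T_1,\Delta_1)\text{ have the same law}.\tag{2}$$
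Under completely independent censoring, (2) follows from $\zeta\equiv0$. Under covariate dependent censoring it is a separate assumption, which says that the weighted arms look identical when the covariates are ignored. Write $d=E\Delta_0=E\Delta_1$ for the event probability.

For $0<d<1$, let $\omega=(1-d)/d$ and define
$$H(a)=-a\log a-(1-a)\log(1-a)+a\log\omega,$$
$$K(a,r)=2\log(1-a)+H(a)+H(ra).$$
Let $B(d)$ be the solution $b>0$ of
$$b=2+\max_{0<a<1}K(a,e^{-b}),\tag{3}$$
which we show to be unique. Set $B(1)=2$.

**Theorem 2.**

*(a) Under (2), $|\beta^*|\le B(d)$.*

*(b) For each $d\in(0,1]$, the supremum of $\beta^*$ over all $\phi$ and all laws satisfying (2) with event probability $d$ is $B(d)$, and the infimum is $-B(d)$. This remains true if $\phi$ must be scalar and $\zeta\equiv0$.*

*(c) As $d\to0$, $e^{B(d)}\sim4/(d\log^2d)$.*

*(d) If we require $\zeta\equiv0$ and $C$ constant, the supremum of $|\beta^*|$ is at least $B(d)-c_0$, for a constant $c_0$ that does not depend on $d$.*

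The same bounds govern the bias for a marginal estimand. The standardized risk ratio $(1-S_1^*)/(1-S_0^*)$ lies between $1$ and $e^{\beta^*}$, and it tends to $e^{\beta^*}$ as $\Lambda^*(t)\downarrow0$. When $\zeta\equiv0$ the true causal risk ratio is $1$. Its worst-case bias factor in the class of part (b) is therefore exactly $e^{B(d)}$.

Without censoring, the worst case is simple. A covariate predicts the event time. The exposure slightly delays the event for nearly everyone, and greatly hastens it for the few with the best prognosis, leaving the marginal curve unchanged. The fit credits the delay in units of the covariate effect. The few who are harmed limit how large that covariate effect can be, and the balance occurs at $\beta^*=-2$.

### 3.3 IPTW Cox models away from the null

The next result assumes nothing about the exposure effect.

**Theorem 3.**

*(a) Without censoring,*
$$\left|\int\{\zeta^*(t)-\zeta(t)\}\,d\log\Lambda^*(t)\right|=\Big|\beta^*+E\log\Lambda^*\{T(1)\}-E\log\Lambda^*\{T(0)\}\Big|<2,$$
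*where the integral is over $\{t:0<\Lambda^*(t)<\infty\}$. The constant $2$ is best possible.*

*(b) Suppose that $P(C>t\mid X,Z)\ge G_0>0$, and that $\gamma^{*\top}\phi(Z)$ has a density bounded by $\rho\le1$. Then*
$$|\zeta^*(t)-\zeta(t)|\le2\sqrt{\rho/G_0}+\rho\left\{4+\log\frac1{\rho G_0}\right\}.$$
*For each $G_0\in(0,1]$ there is a sequence of laws with $\rho\to0$ along which the ratio of the two sides tends to one.*

By (a), in uncensored data an exposure that never improves marginal survival cannot receive a limiting adjusted hazard ratio below $e^{-2}$. Part (b) allows censoring to depend jointly on $X$ and $Z$. It is informative only when the fitted risk score is widely spread.

### 3.4 IPTW parametric proportional hazards models

Now maximize the weighted full likelihood, with $\Lambda(t)=e^\nu t^k$ for the Weibull model and $k=1$ for the exponential model.

**Proposition 4.** *The upper bounds in Theorem 2(a) and Theorem 3 hold for the Weibull model, at any parameter where the weighted score is integrable with mean zero. For the exponential model, $\beta^*$ is unbounded over uncensored laws with $\zeta\equiv0$.*

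The bounds thus come from the freedom to rescale the log cumulative baseline hazard.

## 4 Numerical examples

Rounded solutions of (3) are as follows.

| Event probability $d$ | 1 | 0.8 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $B(d)$ | 2 | 2.06 | 2.18 | 2.72 | 3.75 |
| Worst hazard ratio $e^{B(d)}$ | 7.4 | 7.8 | 8.9 | 15 | 42 |

A single binary covariate already gives a sizable error. Let $Z$ be Bernoulli$(1/2)$, with no censoring. Let $T(0)$ be uniform on $(0,1/2)$ if $Z=1$ and on $(1/2,1)$ if $Z=0$. Let $T(1)$ be uniform on $(0,1)$, independently of $Z$, so that $\zeta\equiv0$. Solving the two score equations numerically gives $e^{\beta^*}\approx0.68$ and $e^{\gamma^*}\approx2.5$. The standardized survival difference reaches about $0.13$.

## 5 Summary

First, weighting plus Cox adjustment is not DR for any nonzero contrast of the marginal survival curves. Second, its robustness at the conditional null does not extend to the marginal null, where under (2) the hazard ratio can approach $e^{\pm B(d)}$ but go no further. Third, the bias of the standardized survival difference obeys the bounds of Theorem 3, however the outcome model is misspecified.

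## 6 Discussion

The bounds are too wide to justify the procedure in practice. Their sharpness is the practical message: with perfect weights and complete follow-up, an adjusted hazard ratio of $0.14$ is compatible with identical marginal survival curves. When those curves are the target, an augmented estimator such as that of Bai et al. (2013) is the appropriate tool.

Two constants remain undetermined. For $d<1$, the laws that approach $B(d)$ have censoring times determined by the covariates, as occurs when the date of entry is a covariate. Under completely independent censoring we have found the worst hazard ratio only up to a constant factor. We have also not found the largest value of $|\zeta^*(t)|$ under the marginal null.

## Supporting information

### S1 Two lemmas

Write $U_x=\log\Lambda^*(\widetilde T_x)$ and $A_x=\exp(\eta_x^*+U_x)$. Let $f(y)=-y\log y$, with $0\log0=0$.

**Lemma 1.** *The variables $A_x\log A_x$ and $\Delta_x\log A_x$ are integrable, and*
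$$EA_x=E\Delta_x\quad(x=0,1),\qquad\sum_xE\{(A_x-\Delta_x)\log A_x\}=\sum_xE\Delta_x.\tag{4}$$

*Proof.* We have $dF=s^*d\Lambda^*$, and $\Lambda^*$ is continuous. For measurable $h\ge0$, Fubini's theorem gives
$$\sum_xE[\Delta_xh\{\Lambda^*(\widetilde T_x)\}]=\sum_xE\left\{e^{\eta_x^*}\int_0^{\Lambda^*(\widetilde T_x)}h(v)\,dv\right\}.\tag{5}$$
Taking $h=1$ gives $\sum_xEA_x=\sum_xE\Delta_x$. Since $\eta_x^*$ is bounded, $h(v)=v$ then gives $EA_x^2<\infty$, and $h=|\log|$ gives $E(\Delta_x|U_x|)<\infty$. We may therefore take $h=\log$, which yields
$$\sum_xE\{(A_x-\Delta_x)U_x\}=\sum_xEA_x.$$
By Fubini's theorem again, the score equations of (1) are $E(\Delta_1-A_1)=0$ and $\sum_xE\{(\Delta_x-A_x)\phi(Z)\}=0$. They give the first part of (4), and also $\sum_xE\{(A_x-\Delta_x)\eta_x^*\}=0$. Adding this to the last display gives the second part. ∎

**Lemma 2** (cf. Andersen and Gill, 1982, Appendix II). *Let finite concave functions $\ell_N$ on $\mathbb R^p$ converge pointwise on an open convex set to a strictly concave function with a stationary point $\vartheta$ in that set. Then $\ell_N$ has a maximizer for large $N$, and all its maximizers tend to $\vartheta$.*

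*Proof.* Pointwise convergence of concave functions is uniform on compact subsets. For large $N$, $\ell_N(\vartheta)$ therefore exceeds all values of $\ell_N$ on any given small sphere around $\vartheta$. By concavity the global maximum is attained inside that sphere and nowhere else. ∎

### S2 Proof of Theorem 1

**Existence.** At each $t\le\tau$, every $(x,z)$ is at risk with probability bounded away from zero. Hence (1) is strictly concave. For $(\beta,\gamma)\ne0$, as $c\to\infty$,
$$\ell(c\beta,c\gamma)/c\to\sum_xE\{\Delta_x(\eta_x-\eta_{\max})\},$$
where $\eta_{\max}$ is the largest value of $\beta x+\gamma z$ on the support. The limit is negative, because every $(x,z)$ has positive event probability. So $\ell$ has a unique maximizer.

Let $G(t)=P(C\ge t)$. For a triple $(\beta,\gamma,\lambda)$, define
$$R_x(t,z)=\partial_tS(t\mid x,z)+\lambda(t)e^{\beta x+\gamma z}S(t\mid x,z).$$
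The function $\lambda$ is the Breslow hazard at $(\beta,\gamma)$ exactly when
$$\sum_xER_x(t,Z)=0\quad\text{for all }t\in[0,\tau].\tag{6}$$
In that case
$$\nabla\ell(\beta,\gamma)=-\int_0^\tau G(t)\sum_xE\{(x,Z)^\top R_x(t,Z)\}\,dt.\tag{7}$$
By (6), $\lambda^*$ is smooth and positive, so $(S_0^*,S_1^*)\in\mathcal S$.

**Sufficiency.** At $t=0$, equation (6) reads
$$\sum_xS_x'(0)=-\lambda^*(0)\sum_xEe^{\eta_x^*}=\sum_x(S_x^*)'(0).$$

**Necessity.** Let $\theta$ be DR and fix $h>0$. Let $\mathcal S_h$ consist of the pairs with $S_0'(0)+S_1'(0)=-h$. Let $\mathcal M_h$ consist of the triples $m=(\beta,\gamma,\lambda)$, with $\gamma>0$ and $\lambda$ smooth and positive, whose standardized pair $\Psi(m)$ lies in $\mathcal S_h$. We show that $\theta$ is constant on $\mathcal S_h$.

*Step 1: for $m\in\mathcal M_h$, $\theta$ is constant on a $C^2$-neighborhood of $\Psi(m)$ in $\mathcal S_h$.*

A nontrivial combination of $1,e^{\gamma z},z,ze^{\gamma z}$ has at most three real zeros. These four functions are therefore linearly independent in $L^2$ of the law of $Z$. Let $u$ and $v$ be the members of the dual basis of their span that correspond to $1$ and $e^{\gamma z}$.

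Take a pair $\Psi(m)+(\delta_0,\delta_1)$ in $\mathcal S_h$, so that $\delta_x(0)=0$ and $\delta_0'(0)+\delta_1'(0)=0$. Set
$$k_1(t)=-t\,\frac{\int_0^\tau G(y)\delta_1'(y)\,dy}{e^\beta\int_0^\tau yG(y)\lambda(y)\,dy},\qquad k_0=-e^\beta k_1-\frac{\delta_0'+\delta_1'}{\lambda},$$
$$S(t\mid x,z)=\exp\left\{-e^{\beta x+\gamma z}\int_0^t\lambda\right\}+\delta_x(t)u(z)+k_x(t)v(z).$$
The perturbation is smooth, vanishes at $t=0$, and has $C^1$ norm in $t$ of order $\|\delta\|_{C^2}$, uniformly in $z$. Thus $S\in\mathcal P$ for small $\delta$, and its marginal pair is $\Psi(m)+\delta$.

By duality,
$$ER_x=\delta_x'+\lambda e^{\beta x}k_x,\qquad E(ZR_x)=0.$$
The choice of $k_0$ gives (6), and the choice of $k_1$ makes (7) zero. The limiting fit is therefore $m$, and so $\theta\{\Psi(m)+\delta\}=\theta\{\Psi(m)\}$.

*Step 2: $\theta\circ\Psi$ is constant on $\mathcal M_h$.*

Join two members by interpolating $\beta$, $\gamma$ and $\lambda/\lambda(0)$ linearly, with $\lambda(0)=h/\{(1+e^\beta)Ee^{\gamma Z}\}$. The image under $\Psi$ is a $C^2$-continuous path in $\mathcal S_h$. By Step 1, $\theta$ is locally constant along it, and hence constant.

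*Step 3: every pair in $\mathcal S_h$ is the marginal pair of a law whose fit lies in $\mathcal M_h$.*

For small $\epsilon>0$, the function $S(t\mid x,z)=S_x(t)-\epsilon t(z-EZ)$ belongs to $\mathcal P$ and has the given marginals. Let $\beta^\circ$ maximize $\ell(\cdot,0)$, with Breslow hazard $\lambda^\circ$. By (6) and (7),
$$\partial_\gamma\ell(\beta^\circ,0)=\epsilon\operatorname{var}(Z)\int_0^\tau G(t)\sum_x\{1+t\lambda^\circ(t)e^{\beta^\circ x}\}\,dt>0.$$
Concavity gives $\ell(\beta,\gamma)\le\ell(\beta^\circ,0)<\max\ell$ for all $\gamma\le0$, so $\gamma^*>0$. By the sufficiency calculation, the fit lies in $\mathcal M_h$.

Steps 2 and 3 show that $\theta$ is constant on $\mathcal S_h$. The last claim of the theorem follows because each $\mathcal S_h$ contains a pair of equal curves. ∎

### S3 Proof of Theorem 2

**The constant is well defined.** Let $d<1$, $L=\log(1/d)$ and $0<r\le1$. The concave function $H$ has maximum $L$, attained at $1-d$. The derivative
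$$\partial_aK=-\frac2{1-a}+H'(a)+rH'(ra)$$
decreases from $+\infty$ to $-\infty$, with $\partial_a^2K<0$. It therefore has a unique zero $a=a(r)$, which is smooth in $r$. We have $ra\le1-d$, since otherwise all three terms are negative.

It follows that $\Phi(r)=K\{a(r),r\}$ satisfies $\Phi'(r)=aH'(ra)\ge0$. Also $0\le\Phi\le2L$. Thus $b-\Phi(e^{-b})$ is continuous and strictly increasing, and (3) has a unique solution, with
$$2\le B(d)\le2+2L.\tag{8}$$

**Proof of (a).** Interchanging the arms changes the sign of $\beta^*$, so suppose $\beta^*=-b<0$. Put $r=e^{-b}$. By (2) we may take $C_0=C_1=C$, with $T_0,T_1,C$ independent given $Z$.

*Step 1: comparing the arms.* If $\Delta_0=0$, then $\widetilde T_1\le C=\widetilde T_0$. Hence
$$A_1\le rA_0\quad\text{on }\{\Delta_0=0\}.\tag{9}$$
If $U_1<U_0$, then $\widetilde T_1<C$, and so $\Delta_1=1$. Since $U_0$ and $U_1$ have the same law,
$$E\{\Delta_1(U_0-U_1)^+\}=\int P(U_1\le y<U_0)\,dy=\int P(U_0\le y<U_1)\,dy\ge E\{\Delta_1(U_1-U_0)^+\}.$$
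The left side is finite by Lemma 1. Therefore $\Delta_1U_0$ is integrable, and
$$E(\Delta_1\log A_1)\le E(\Delta_1\log A_0)-bd.$$
Substituting in (4) gives
$$bd\le2d+J,\qquad J=E\{(\Delta_0+\Delta_1)\log A_0+f(A_0)+f(A_1)\}.\tag{10}$$
If $d=1$, then $EA_x=1$ and Jensen's inequality gives $J\le0$, so $b\le2$. For $d<1$ it suffices to prove $J\le d\,\Phi(r)$.

*Step 2: a pointwise bound.* With $a=a(r)$, let
$$y_1=1-a,\qquad y_0=a/\omega,\qquad v_1=1-ra,\qquad v_0=ry_0.$$
Then $v_0\le v_1$, because $ra\le1-d$. Moreover,
$$dy_1+(1-d)y_0=dv_1+(1-d)v_0=d=EA_0=EA_1.\tag{11}$$
Define
$$k(y)=f(y)-\{f'(y_1)+2/y_1\}y,\qquad g(v)=f(v)-f'(v_1)v,\qquad\bar g(v)=g\{\min(v,v_1)\}.$$
Since $g'(v)=\log(v_1/v)$, the function $\bar g$ is concave and nondecreasing, and $g\le\bar g\le g(v_1)$. Also $v\bar g'(v)\le v_1/e<1$, so
$$\bar g(v')-\bar g(v)\le\log(v'/v)\qquad(0<v<v').\tag{12}$$
For $i,j\in\{0,1\}$, put
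$$M_{ij}=\sup_{y>0}\{(i+j)\log y+k(y)+i\,g(v_1)+(1-i)\bar g(ry)\}.$$
By (9), almost surely
$$(\Delta_0+\Delta_1)\log A_0+k(A_0)+g(A_1)\le M_{\Delta_0\Delta_1}.\tag{13}$$

*Step 3: concordant event indicators are the worst case.* For all $y,y'>0$,
$$\log y+\log y'+\bar g(ry')\le2\log\max(y,y')+\bar g\{r\min(y,y')\}.$$
This is immediate if $y\ge y'$, and follows from (12) if $y<y'$. Adding $k(y)+k(y')+g(v_1)$ and taking suprema gives $M_{10}+M_{01}\le M_{11}+M_{00}$.

The two discordant values of $(\Delta_0,\Delta_1)$ are equally likely, since $E\Delta_0=E\Delta_1$. Consequently
$$EM_{\Delta_0\Delta_1}\le dM_{11}+(1-d)M_{00}.$$

*Step 4: evaluation.* The functions that define $M_{11}$ and $M_{00}$ are concave. The first is stationary at $y_1$, by the choice of $k$. The derivative of the second at $y_0$ is
$$\log(y_1/y_0)-2/y_1+r\log(v_1/v_0)=\partial_aK(a,r)=0.$$
Now take expectations in (13). The linear terms cancel by (11), which leaves
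$$J\le d\{2\log y_1+f(y_1)+f(v_1)\}+(1-d)\{f(y_0)+f(v_0)\}=d\,K(a,r).$$
With (10), this gives $b\le2+\Phi(e^{-b})$, and hence $b\le B(d)$.

**Proof of (b).** Let $B=B(d)$ and $r=e^{-B}$. For $d<1$, take $a=a(r)$ and
$$c=B+\log\frac{1-ra}{1-a},\qquad\kappa=\log\frac{a}{\omega(1-a)}.$$
For $d=1$, take $a=\omega=\kappa=0$ and $c=2$.

Let $N>c+1$. Let $\xi$ be uniform on $(0,N)$, and let $D$ be an independent Bernoulli$(d)$ variable. Put $Z=(\xi,D)$ and $\phi(Z)=-\xi+\kappa(1-D)$.

- If $D=1$, let $T(0)=\xi$, $T(1)=(\xi+c)\bmod N$ and $C=\infty$.
- If $D=0$, let $T(0)=T(1)=N+\xi$ and $C=\xi$.

Both (2) and $\zeta\equiv0$ hold. The measure $F$ has density $2d/N$ on $(0,N)$, so
$$\frac{\ell_N(\beta,\gamma)}{2d}=\frac\beta2-\frac1N\int_0^N\log\{e^{\gamma t}s(t)\}\,dt.$$
Fix $\beta$ and $\gamma>0$. For $c\le t<N$, direct integration gives
$$Ne^{\gamma t}s(t)=\frac d\gamma\{1-e^{-\gamma(N-t)}\}Q,\qquad Q=1+e^{\beta+\gamma c}+\omega e^{\gamma\kappa}+\omega e^{\beta+\gamma\kappa}.\tag{14}$$
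For $t<c$, the left side lies between positive constants that do not depend on $N$. Since $\log(1-e^{-\gamma u})$ is integrable over $u>0$,
$$\frac{\ell_N}{2d}-\log\frac Nd\to\frac\beta2+\log\gamma-\log Q.$$
The limit is strictly concave on $\mathbb R\times(0,\infty)$.

At $(\beta,\gamma)=(-B,1)$, the four terms of $Q$ are proportional to $1-a,\ 1-ra,\ a,\ ra$, which sum to $2$. The $\beta$-derivative of the limit is therefore zero. Its $\gamma$-derivative is
$$1-\tfrac12\{(1-ra)c+(1+r)a\kappa\}.$$
The expression in braces is $2$ when $d=1$. When $d<1$, substituting $c$ and $\kappa$ and using $\log r=-B$ shows that it equals $B-K(a,r)$, which is $2$ by (3).

Lemma 2 gives $\beta_N^*\to-B$. Interchanging the arms gives the limit $+B$.

**Proof of (c).** Put $u=1-a$. Then $2\log(1-a)+H(a)$ equals $\log\omega+2\log u-u\log\omega$ plus the binary entropy of $u$. The entropy is bounded, so the maximizing $u$ tends to zero with $d$, and the entropy contributes $o(1)$. The remaining terms are maximized at $u=2/\log\omega$. Since $\log\omega=L+o(1)$,
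$$\max_a\{2\log(1-a)+H(a)\}=L-2\log L+\log4-2+o(1).$$
For $d\le1/2$ we have $H\ge0$, so (3) implies $r=e^{-B(d)}=O(dL^2)$. Hence $H(ra)\to0$ uniformly in $a$. It follows that $B(d)=L-2\log L+\log4+o(1)$.

**Proof of (d).** By (8) it is enough to treat small $d$. For $b\in[L/2,L]$, define
$$c=b+\log L,\qquad w=\frac L{1+L},\qquad q=\frac1{1+e^b},$$
$$\alpha=\frac{1/2-q}{w-q},\qquad\omega'=\frac\omega{1-\alpha},\qquad\kappa=\log\frac L{\omega'}.$$
Let $C=N+1$, and divide the population into three groups.

- With probability $\alpha d$, the event times and $\phi$ are those for $D=1$ in the proof of (b), with the present $c$.
- With probability $(1-\alpha)d$, $T(0)=T(1)$ is uniform on $(N,N+1)$ and $\phi=-2N$.
- With probability $1-d$, $T(0)=T(1)$ is uniform on $(N+1,N+2)$ and $\phi=-2N+\kappa$.

Then $\zeta\equiv0$ and the event probability is $d$. For $c\le t<N$, the first group contributes (14) with $\alpha d$ in place of $d$ and $0$ in place of $\omega$. For all $t<N$, the other two groups add to $Ne^{\gamma t}s(t)$ a nonnegative term that is $O(Ne^{-\gamma N})$. For $N<t<N+1$,
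$$s(t)=(1-\alpha)d\,e^{-2\gamma N}(1+e^\beta)(N+1-t+\omega'e^{\gamma\kappa}).$$
Up to additive constants, $\ell_N/(2d)$ therefore converges for $\gamma>0$ to the strictly concave function
$$\frac\beta2+\alpha\{\log\gamma-\log(1+e^{\beta+\gamma c})\}-(1-\alpha)\left\{\log(1+e^\beta)+\int_0^1\log(v+\omega'e^{\gamma\kappa})\,dv\right\}.$$
At $(-b,1)$, its $\beta$-derivative is $1/2-\alpha w-(1-\alpha)q=0$.

Uniformly in $b$, we have $\alpha=1/2+O(1/L)$ and $\kappa=\log L-L+O(1)$. The $\gamma$-derivative at $(-b,1)$ is thus
$$\alpha(1-wc)-(1-\alpha)\kappa\int_0^1\frac{L}{v+L}\,dv=\tfrac12(L-2\log L-b)+O(1).$$
This is continuous in $b$, and for large $L$ it changes sign on $[L/2,L]$. It therefore vanishes at some $b=L-2\log L+O(1)$, which is $B(d)+O(1)$ by (c). For this $b$, Lemma 2 gives $\beta_N^*\to-b$. ∎

### S4 Proof of Theorem 3

**Proof of (a).** Without censoring, $\Lambda^*$ lies between constant multiples of $-\log\{(S_0+S_1)/2\}$, so it runs from $0$ to $\infty$. Frullani's integral gives $\int\zeta^*\,d\log\Lambda^*=-\beta^*$. Fubini's theorem gives $\int\zeta\,d\log\Lambda^*=EU_1-EU_0$. This proves the stated equality, and the difference of the two integrals is $E\log A_0-E\log A_1$.

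Since $EA_x=1$, Jensen's inequality shows that the four numbers $-E\log A_x$ and $E(A_x\log A_x)$, $x=0,1$, are nonnegative. By (4) they sum to $2$, which gives the bound. Equality would require $E(A_x\log A_x)=0$ in both arms. Then $A_0=A_1=1$ almost surely, contradicting (4). Sharpness is Theorem 2(b) with $d=1$.

**Upper bound in (b).** If $\Lambda^*(t)$ is $0$ or $\infty$, then $\zeta(t)=\zeta^*(t)=0$, because $G_0>0$. Otherwise let $Y_x=\eta_x^*+\log\Lambda^*(t)$, which has density at most $\rho$. Since $S_x^*(t)=E\exp(-e^{Y_x})$, integration over each half-line gives
$$-\rho\le S_x^*(t)-P(Y_x\le0)\le\rho/e.$$
Also $S_x(t)-P(Y_x\le0)=p_x^+-p_x^-$, where
$$p_x^+=P(T_x>t,Y_x>0),\qquad p_x^-=P(T_x\le t,Y_x\le0).$$

To bound $p_x^+$, note that $G_0e^yP(T_x>t,Y_x>y)\le EA_x\le1$. Hence $p_x^+\le\rho y+e^{-y}/G_0$ for all $y\ge0$. Taking $y=-\log(\rho G_0)$ gives
$$p_x^+\le\rho\{1-\log(\rho G_0)\}.$$

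To bound $p_x^-$, note that $(A-1)\log A\ge0$ and $f\le1/e$. Equation (4) then implies $E\{\Delta_x(A_x-1)\log A_x\}\le2$. On $\{T_x\le t<C_x,\ Y_x\le0\}$ we have $\Delta_x=1$ and $\log A_x\le Y_x$, so $(A_x-1)\log A_x\ge(e^{Y_x}-1)Y_x$. Therefore
$$\frac2{G_0}\ge E\{(e^{Y_x}-1)Y_x;\ T_x\le t,\ Y_x\le0\}\ge\frac{(p_x^-)^2}{2\rho}-\frac{p_x^-}e.$$
The last step uses $(e^y-1)y\ge|y|-1/e$ for $y\le0$. It also uses the fact that a measure on $[0,\infty)$ with mass $p$ and density at most $\rho$ has first moment at least $p^2/(2\rho)$. Solving the quadratic inequality gives
$$p_x^-\le2\sqrt{\rho/G_0}+2\rho/e.$$

Both errors $S_x^*(t)-S_x(t)$ thus lie in one interval of length $2\sqrt{\rho/G_0}+\rho\{2+3/e-\log(\rho G_0)\}$. This proves the bound.

**Sharpness in (b).** Let $\xi$ be uniform on $(0,N)$, with $\phi=-\xi$, and put $w=2\sqrt{N/G_0}$. Let $T(x)=2+\xi$, except that $T(1)=1+\xi/w$ when $\xi<w$. Subjects with $\xi<w$ are independently censored at time $1/2$ with probability $1-G_0$. Nobody else is censored. Then
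$$\zeta(2)=-w/N=-2/\sqrt{G_0N}.$$
Since $G_0w^2/(2N)=2$,
$$\ell_N=\beta E\Delta_1-2\gamma-\int\log\{e^{\gamma(t-2)^+}s(t)\}\,dF(t).$$
Fix $\beta$ and $\gamma>0$. On $(2+w,2+N)$, the measure $F$ has density $2/N$ and
$$Ne^{\gamma(t-2)}s(t)=(1+e^\beta)\{1-e^{-\gamma(N+2-t)}\}/\gamma.$$
The interval $(1,2+w)$ has $F$-mass $O(N^{-1/2})$, and on it $Ne^{\gamma(t-2)^+}s(t)$ lies between positive constants, locally uniformly in $(\beta,\gamma)$. Up to additive constants, therefore,
$$\ell_N\to\beta-2\log(1+e^\beta)+2\log\gamma-2\gamma.$$

By Lemma 2, $(\beta^*,\gamma^*)\to(0,1)$, and we may take $\rho=1/(\gamma^*N)\sim1/N$. The same bounds on $s$ give $\Lambda^*(2)=O(\sqrt N)$. Hence
$$1-S_x^*(2)\le E\min\{1,O(\sqrt N)e^{-\gamma^*\xi}\}=O(N^{-1}\log N).$$
It follows that $\zeta^*(2)-\zeta(2)\sim2\sqrt{\rho/G_0}$. ∎

### S5 Proof of Proposition 4

In the Weibull model, $\log A_x=\nu+k\log\widetilde T_x+\eta_x$. Up to a term free of the parameters, the log likelihood contribution is $\Delta_x(\log k+\log A_x)-A_x$.

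The scores for $\nu$ and $\beta$ give $EA_x=E\Delta_x$. The score for multiplying all of $(\nu,k,\beta,\gamma)$ by a common factor is $\Delta_x+(\Delta_x-A_x)\log A_x$. Its integrability gives the integrability asserted in Lemma 1, and its zero mean gives the rest of (4). The upper bound proofs use only these facts and the monotonicity, continuity and range of $\Lambda^*$, so they apply unchanged.

For the exponential model, fix any $c>0$. Let $\xi$ be uniform on $(0,N)$, with $\phi=-\xi$, $T(0)=e^\xi$ and $T(1)=e^{(\xi+c)\bmod N}$. Then $\zeta\equiv0$. Write $\gamma=1+\chi/N$. The weighted expected log likelihood is concave in $(\nu,\beta,\chi)$, and after adding $N$ it converges to
$$2\nu+\beta-\chi-e^\nu(1+e^{\beta+c})\int_0^1e^{-\chi v}\,dv.$$
This function is strictly concave and is stationary at $(0,-c,0)$. By Lemma 2, $\beta_N^*\to-c$, and $c$ was arbitrary. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

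Bai, X., Tsiatis, A. A. and O'Brien, S. M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. *Biometrics* 69, 830–839.

Bannick, M., Bian, Y., Chen, G., et al. (2026). The RobinCar family: R tools for robust covariate adjustment in randomized clinical trials. arXiv:2601.14498.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *Journal of the Royal Statistical Society B* 30, 248–275.

DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. *Journal of the Royal Statistical Society B* 63, 745–757.

Gabriel, E. E., Sachs, M. C., Martinussen, T., et al. (2024a). Inverse probability of treatment weighting with generalized linear outcome models for doubly robust estimation. *Statistics in Medicine* 43, 534–547.

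Gabriel, E. E., Sachs, M. C., Waernbaum, I., Goetghebeur, E., Blanche, P. F., Vansteelandt, S., Sjölander, A. and Scheike, T. (2024b). Propensity weighting plus adjustment in proportional hazards model is not doubly robust. *Biometrics* 80. arXiv:2310.16207.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Hand, D. J. (1992). On comparing two treatments. *The American Statistician* 46, 190–192.

Kong, F. H. and Slud, E. (1997). Robust covariate-adjusted logrank tests. *Biometrika* 84, 847–862.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* 84, 1074–1078.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22, 544–559.

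Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* 73, 363–369.

Xu, W., Zhang, Y., Gerhard, T. and Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

Ye, T., Shao, J. and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111, 691–705.
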